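\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{An elementary proof of the Dirichlet null-controllability theorem\\
for the structurally damped beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta=\partial_x^2$ on $(0,\pi)$, and consider the hinged beam
$$u_{tt}+\Delta^2u-\rho\Delta u_t=0,$$
controlled by the displacement $u(\pi,t)=f(t)$, $f\in H^2_0(0,T)$. We give a short proof of a theorem of Avdonin and Edward. If $0<\rho\le 2$, and for almost every $\rho>2$, the beam is null controllable in every time $T>0$, at cost $Ce^{C/T}$. For a dense set of $\rho>2$ it is not approximately controllable. Every $T_*>0$ is the minimal control time for some $\rho>2$.

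The controls are built from a bump function by repeatedly subtracting a delayed multiple of the current function. Each subtraction removes one frequency, and the total cost is bounded by a Riemann sum. No theorem on biorthogonal families, entire functions or the condensation index is used.
\end{abstract}

\section{Introduction}

Let $\Delta=\partial_x^2$ on $(0,\pi)$, and let $\varphi_n(x)=\sqrt{2/\pi}\,\sin nx$, $n\ge1$, be its Dirichlet eigenfunctions. Write $X^\sigma$ for the space of series $v=\sum v_n\varphi_n$ with $\|v\|_{X^\sigma}^2=\sum n^{2\sigma}|v_n|^2<\infty$. This paper concerns the beam equation with the structural damping term $-\rho\Delta u_t$, $\rho>0$, of Chen and Russell \cite{CR}. Avdonin and Edward \cite{AE} showed how its controllability from one end depends on $\rho$. Our purpose is to prove their main theorem by elementary calculus.

\subsection{Main Results}

The controlled system is
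\begin{align}
&u_{tt}+\Delta^2u-\rho\Delta u_t=0,\qquad x\in(0,\pi),\ t\in(0,T),\label{beam}\\
&u(0,t)=u_{xx}(0,t)=u_{xx}(\pi,t)=0,\qquad u(\pi,t)=f(t),\label{bc}\\
&u(x,0)=u^0(x),\qquad u_t(x,0)=u^1(x).\label{init}
\end{align}
Controls belong to $H^2_0(0,T)$, and initial data to $X^3\times X^1$. As in \cite{AE}, the solution is $u=xf(t)/\pi+v$, where $v$ is the Fourier series solution of the problem with the same initial data, homogeneous boundary conditions and right-hand side $-xf''(t)/\pi$. For completeness we reprove its regularity.

\begin{prop}\label{wp}
If $f\in H^2_0(0,T)$ and $(u^0,u^1)\in X^3\times X^1$, then $v\in C([0,T];X^3)\cap C^1([0,T];X^1)$.
\end{prop}

We call $f$ a \emph{null control} if $u(\cdot,T)=u_t(\cdot,T)=0$. The system is \emph{null controllable} in time $T$ if every initial state has a null control. It is \emph{approximately controllable} in time $T$ if, from every initial state, the attainable final states are dense in $X^3\times X^1$.

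\begin{thm}[Avdonin and Edward {\cite[Theorem 1]{AE}}]\label{main}
\

A) Let $0<\rho\le2$. For every $T>0$, each $(u^0,u^1)\in X^3\times X^1$ has a null control $f\in H_0^2(0,T)$ with
\begin{equation}\label{cost}
\|f''\|_{L^2(0,T)}\le Ce^{C/T}\big(\|u^0\|_{X^3}+\|u^1\|_{X^1}\big),
\end{equation}
where $C$ depends only on $\rho$.

B) For $\rho$ in the dense subset $\{r+1/r:\ r\in\bQ,\ r>1\}$ of $(2,\infty)$, there is no $T>0$ in which \eqref{beam}--\eqref{init} is approximately controllable.

C) The conclusion of part A holds for almost every $\rho>2$.

D) For each $T_*>0$ there is $\rho>2$ such that \eqref{beam}--\eqref{init} is null controllable, with the estimate \eqref{cost}, in every time $T\ge T_*$, and is not null controllable in any time $T<T_*$.
\end{thm}

Part D is stated in \cite{AE} for $T>T_*$. The proof below includes the endpoint.

The method is as follows. For a compactly supported function $g$, put
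$$\widehat g(z)=\int g(t)e^{zt}\,dt .$$
Finding a null control amounts to prescribing $\widehat f$ on a sequence of points, so one needs functions $g$ of short support for which $\widehat g(0)=1$ and $\widehat g$ has given zeros. The operation
\begin{equation}\label{delay}
g(t)\ \longmapsto\ \frac{g(t)-e^{-\tau d}g(t-\tau)}{1-e^{-\tau d}}
\end{equation}
keeps $\widehat g(0)$ and the zeros of $\widehat g$, and adds a zero at $d$. It lengthens the support by $\tau$, and multiplies the supremum norm by at most $\coth(\tau|\re d|/2)$. If $|\re d_j|\ge cj^2$, then for delays $\tau_j$ of order $j^{-3/2}$ both the sum of the delays and the product of these factors converge. Scaling the delays correctly gives \eqref{cost}.

Section \ref{disc} describes earlier work. Section \ref{dir} constructs the control and proves part A, and Section \ref{over} proves parts B, C and D. Section \ref{neu} is a comment on Neumann control. The iteration of \eqref{delay} is carried out in Section \ref{bio}, which does not depend on the other sections. Beyond basic real analysis, we quote only two textbook facts on continued fractions, both in part D.

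\subsection{Discussion}\label{disc}

The proof in \cite{AE} rests on two separate theories. Part A uses estimates for biorthogonal families from \cite{H,SAI,AEI}. Parts C and D use the results of \cite{ABGT} on the condensation index, which is computed from a canonical product. The later paper \cite{ES}, on coupled beams with $\rho\le2$, relies on the block moment method, for which see \cite{BBM}. Biorthogonal families are usually obtained from a canonical product, a multiplier and the Paley--Wiener theorem, or from Blaschke products and a restriction argument; see \cite{LK,FR,SAI,B}. For the heat equation there is also the flatness method \cite{MRR}, which uses Gevrey functions.

Here Proposition \ref{kill} replaces both theories. It yields one explicit bound, Proposition \ref{control}, from which all the positive statements of Theorem \ref{main} are read off. We keep from \cite{AE} the lifting of the boundary condition, the use of moments, and the coincidence of frequencies behind part B. The role of rational approximation in parts C and D comes from \cite{ABGT}, and giving close frequencies separate treatment is familiar from \cite{BBM}.

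The operation \eqref{delay} is not new. In engineering it is the two-impulse filter of Posicast control and input shaping \cite{Sm,SS}, used to cancel finitely many vibration modes. Removing exponentials one at a time is also the idea of Haraux's argument \cite{Ha}, and infinite convolutions with summable widths are a standard source of test functions \cite[Theorem 1.3.5]{Ho}.

The closest argument that we know is in Marbach's notes \cite[Section 1.3]{M}. He treats the first $n$ modes of the heat equation with equal time steps $T/n$, through Gautschi's bound for an inverse Vandermonde matrix. He estimates the resulting product by an integral, using $|x^2-y^2|\ge(x-y)^2$ for $x,y\ge0$, and both of these devices appear below. He then passes to the full equation by a Lebeau--Robbiano iteration. What we add is the choice \eqref{tau} of unequal, summable delays, which we have not found elsewhere. It removes all the frequencies, including complex and repeated ones, in a single pass.

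\section{Materials and Methods}

In Sections \ref{dir}--\ref{neu}, $C$ and $c$ are positive constants that depend only on $\rho$ and may change from line to line. We put $M=\|u^0\|_{X^3}+\|u^1\|_{X^1}$, and extend controls by zero outside $[0,T]$. Functions may be complex valued. For real data, the real part of a null control is again a null control.

\subsection{Dirichlet case}\label{dir}

The Fourier coefficients of $x/\pi$ are $x_n=(-1)^{n+1}\sqrt{2/\pi}\,/n$. Those of $v$ are therefore determined by
\begin{equation}\label{ode}
v_n''+\rho n^2v_n'+n^4v_n=-x_nf'',\qquad v_n(0)=u_n^0,\quad v_n'(0)=u_n^1 .
\end{equation}

\noindent{\bf Proof of Proposition \ref{wp}.}
The energy $E_n=n^6|v_n|^2+n^2|v_n'|^2$ satisfies
$$E_n'=-2\rho n^4|v_n'|^2-2n^2x_n\re\big(f''\,\overline{v_n'}\big)\le x_n^2|f''|^2/(2\rho).$$
Hence $\sum_n\sup_tE_n<\infty$, and the series for $(v,v_t)$ converges uniformly in $X^3\times X^1$. $\Box$

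\medskip
\noindent{\bf The moment problem.} Set
$$P_n(z)=z^2-\rho n^2z+n^4,\qquad L_n(t,z)=v_n'(t)+(\rho n^2-z)v_n(t),\qquad
R_n(z)=\frac{u_n^1+(\rho n^2-z)u_n^0}{x_nz^2}.$$
By \eqref{ode}, $\partial_t(e^{zt}L_n)=-e^{zt}(x_nf''+P_n(z)v_n)$. Since $\widehat{f''}(z)=z^2\widehat f(z)$, integration gives, for $z\ne0$,
\begin{equation}\label{id}
e^{zT}L_n(T,z)=x_nz^2\big(R_n(z)-\widehat f(z)\big)-P_n(z)\int_0^Tv_n(t)e^{zt}\,dt .
\end{equation}
At time $T$ we have $(u,u_t)=(v,v_t)$. The polynomial $L_n(T,\cdot)$ has degree at most one, so it is divisible by $P_n$ exactly when $v_n(T)=v_n'(T)=0$. Thus $f\in H_0^2(0,T)$ is a null control if and only if
\begin{equation}\label{mom}
\text{for each $n$, \ $\widehat f-R_n$ vanishes at the roots of $P_n$, counted with multiplicity.}
\end{equation}
These roots are $rn^2$ and $n^2/r$, where
$$r=\tfrac12\big(\rho+\sqrt{\rho^2-4}\big),\qquad r+1/r=\rho,\qquad \re r\ge\re(1/r)>0 .$$
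At a root $\la$ of $P_n$ we have $cn^2\le\re\la\le|\la|\le Cn^2$, and consequently
\begin{equation}\label{R}
|R_n(\la)|+|R_n'(\la)|\le CM .
\end{equation}

Call the sequences $(rn^2)_{n\ge1}$ and $(n^2/r)_{n\ge1}$ the two \emph{branches}, and let $\Lambda$ be the set of their values. Suppose that $\rho\le2$ or that $r$ is irrational. Then the branches are disjoint if $\rho\ne2$ and identical if $\rho=2$, and each $\la\in\Lambda$ is a root of exactly one $P_n$.

For $\la$ on one branch, choose a term $\la^*$ of the other branch that minimizes $|\sqrt{\re\la^*}-\sqrt{\re\la}|$. In particular, $\la^*=\overline\la$ if $\rho\le2$. Define
$$w_\la=1+\frac1{|\la-\la^*|}\quad\text{if }\rho\ne2,\qquad w_\la=1+T\quad\text{if }\rho=2 .$$

\begin{prop}\label{control}
Suppose that $\rho\le2$ or that $r$ is irrational. There is $C_0$, depending only on $\rho$, with the following property. If $T>0$ and
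$$\Sigma(T):=\sum_{\la\in\Lambda}w_\la\exp\big(C_0\sqrt{|\la|}-T\re\la\big)<\infty,$$
then every initial state has a null control $f\in H_0^2(0,T)$ with $\|f''\|_{L^2}\le C_0e^{C_0/T}\,\Sigma(T)\,M$.
\end{prop}

\noindent{\bf Proof.}
Fix $\la\in\Lambda$, a root of $P_n$. Delete $\la$ from its branch and $\la^*$ from the other. List the remaining terms of both branches as $\mu_1,\mu_2,\dots$, so that $s_j=|\sqrt{\re\mu_j}-\sqrt{\re\la}|$ is nondecreasing. If $\rho=2$, each value is listed twice.

Along either branch, the numbers $\sqrt{\re\mu}$ form an arithmetic progression with step at least $\gamma=\sqrt{\re(1/r)}$. At most $1+2s/\gamma$ of them lie within distance $s$ of $\sqrt{\re\la}$, and the nearest one has been deleted. Hence $j\le4s_j/\gamma$, and
$$|\re(\mu_j-\la)|\ge s_j^2\ge\gamma^2j^2/16 .$$
Apply Proposition \ref{kill} with
$$d_j=\mu_j-\la,\qquad 1/\ep=\sqrt{|\la|}+1/T,\qquad I=[T-\ep,T]\subset[0,T].$$
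It gives $g\in C^3(\bR)$, supported in $I$, such that $\widehat g(0)=1$, $\widehat g$ vanishes at each $d_j$ (doubly if $\rho=2$), and $\|g^{(k)}\|_\infty\le Ce^{C/\ep}$ for $k\le3$. Put
$$f_\la(t)=e^{-\la t}\big(\alpha g(t)-\beta g'(t)\big),\qquad\text{so that}\qquad
\widehat{f_\la}(z)=\big(\alpha+\beta(z-\la)\big)\,\widehat g(z-\la),$$
where
$$\alpha=R_n(\la),\qquad
\beta=\begin{cases}\alpha/(\la-\la^*),&\rho\ne2,\\[2pt] R_n'(\la)-\alpha\int tg(t)\,dt,&\rho=2.\end{cases}$$
Then $f_\la\in H_0^2(0,T)$. The function $\widehat{f_\la}-R_n$ vanishes at $\la$, and $\widehat{f_\la}$ vanishes at every other point of $\Lambda$. When $\rho=2$, all these zeros are at least double.

By \eqref{R} and $\ep\le C$, we have $|\alpha|+|\beta|\le Cw_\la e^{C/\ep}M$. On $I$ we have $|e^{-\la t}|\le\exp(\sqrt{|\la|}-T\re\la)$, because $\ep|\la|\le\sqrt{|\la|}$. Leibniz's rule now gives, for a suitable $C_0$,
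$$\|f_\la''\|_{L^2}\le C(1+|\la|)^2\,w_\la\, e^{C/\ep}\,e^{\sqrt{|\la|}-T\re\la}M
\le C_0e^{C_0/T}\,w_\la\, e^{C_0\sqrt{|\la|}-T\re\la}M .$$
So $f=\sum_\la f_\la$ converges in $H_0^2(0,T)$, obeys the stated bound, and satisfies \eqref{mom}. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}, part A.}
We may assume $T\le1$, since a null control, extended by zero, serves for all later times. If $\rho<2$, then $|\la-\la^*|\ge\sqrt{4-\rho^2}$. So for $\rho\le2$ the weights are bounded, and in particular
\begin{equation}\label{poly}
w_\la\le C(1+|\la|),\qquad\la\in\Lambda .
\end{equation}
Since $\re\la\ge c|\la|$, completing the square gives $(C_0+2)\sqrt{|\la|}-T\re\la\le C/T$. With \eqref{poly}, this yields
$$\Sigma(T)\le Ce^{C/T}\sum_{\la\in\Lambda}e^{-\sqrt{|\la|}}\le Ce^{C/T},$$
and Proposition \ref{control} gives \eqref{cost}. $\Box$

\subsection{Dirichlet control in the case $\rho>2$}\label{over}

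Now $r>1$. The map $r\mapsto\rho=r+1/r$ is a Lipschitz homeomorphism of $(1,\infty)$ onto $(2,\infty)$, so it carries dense sets to dense sets and null sets to null sets.

\medskip
\noindent{\bf Proof of part B.}
If $r=p/q$ with integers $p>q\ge1$, then $pq=rq^2=p^2/r$ is a root of both $P_q$ and $P_p$. By \eqref{id},
$$L_q(T,pq)/x_q-L_p(T,pq)/x_p$$
does not depend on $f$. This expression is a nonzero continuous linear functional of the final state in $X^3\times X^1$. The states attainable from any given initial state therefore lie in a closed affine hyperplane. $\Box$

\medskip
For irrational $r$, each pair $\{\la,\la^*\}$ has the form $\{rq^2,p^2/r\}$ with positive integers $p,q$. Its gap is
\begin{equation}\label{gap}
\delta(p,q):=\Big|rq^2-\frac{p^2}r\Big|=q^2\Big|r-\frac pq\Big|\Big(1+\frac p{rq}\Big).
\end{equation}
The number $pq$ is the geometric mean of $rq^2$ and $p^2/r$, so it lies between them. Hence, for each $\la\in\Lambda$,
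\begin{equation}\label{alt}
\text{either}\quad w_\la\le3,\qquad\text{or}\quad \delta(p,q)<\tfrac12\ \text{ and }\ pq\le\la+1 .
\end{equation}

\noindent{\bf Proof of part C.}
In a bounded interval, the points within $q^{-3}$ of a fraction with denominator $q$ form a set of measure $O(q^{-2})$. By the Borel--Cantelli lemma, for almost every $r>1$ there is $c>0$ such that $|r-p/q|\ge cq^{-3}$ for all $p,q\ge1$. Then $\delta(p,q)\ge c/q$, and \eqref{alt} gives \eqref{poly}. The rest of the proof of part A applies unchanged. $\Box$

\medskip
\noindent{\bf Proof of part D.}
An infinite continued fraction $r=[a_0;a_1,a_2,\dots]$ with positive integer entries is irrational, and its convergents $p_k/q_k=[a_0;a_1,\dots,a_k]$, in lowest terms, have two standard properties \cite{K}:
\begin{itemize}
\item[(i)] $1/(a_{k+1}+2)<q_k^2\,|r-p_k/q_k|<1/a_{k+1}$;
\item[(ii)] if $p,q\ge1$ and $q^2|r-p/q|<1/2$, then $(p,q)$ is an integer multiple of some $(p_k,q_k)$.
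\end{itemize}
Define $r$ recursively by
$$a_0=2,\qquad a_{k+1}=\lceil\Phi(p_kq_k)\rceil,\qquad\text{where}\quad\Phi(s)=\exp\big(T_*s-s^{3/4}\big).$$
Since $r$ and its convergents lie in $[2,3]$, (i) and \eqref{gap} give
\begin{equation}\label{two}
\frac1{\Phi(p_kq_k)+3}\le\delta(p_k,q_k)\le\min\Big(3,\frac3{\Phi(p_kq_k)}\Big).
\end{equation}

We first treat $T\ge T_*$. In the second case of \eqref{alt}, (ii) provides $k$ with $\delta(p,q)\ge\delta(p_k,q_k)$ and $p_kq_k\le\la+1$. So in both cases
$$w_\la\le4+\max_{[0,\la+1]}\Phi\le C\,\Phi(\la).$$
The last step holds because $\Phi$ is positive, continuous and eventually increasing, with $\Phi(s+1)\le e^{T_*}\Phi(s)$. Therefore
$$\Sigma(T_*)\le C\sum_{\la\in\Lambda}\exp\big(C_0\sqrt\la-\la^{3/4}\big)<\infty .$$
Proposition \ref{control} gives null controls in time $T_*$ with $\|f''\|_{L^2}\le CM$. Extended by zero, they satisfy \eqref{cost} for all $T\ge T_*$.

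Now let $T<T_*$, and take
$$u^0=0,\qquad u^1=\sum_n n^{-2}x_n\varphi_n=\frac{x(\pi^2-x^2)}{6\pi}.$$
Suppose $f$ is a null control. By \eqref{mom}, $\widehat{f''}$ equals $n^{-2}$ at both roots of $P_n$. Write $(p,q)=(p_k,q_k)$ and $s=pq$. The mean value theorem and \eqref{two} give
$$\frac1{s^2}\le\frac1{q^2}-\frac1{p^2}=\int_0^Tf''(t)\big(e^{rq^2t}-e^{p^2t/r}\big)\,dt
\le\|f''\|_{L^1}\,\frac{3Te^{T(s+3)}}{\Phi(s)} .$$
The right-hand side decays exponentially in $s$, so this fails for large $k$. $\Box$

\subsection{Control for the Neumann case}\label{neu}

The paper \cite{AE} also considers the boundary conditions $u_x=f(t)$, $u_{xxx}=0$ at both ends. Writing $u=xf(t)+v$ and expanding $v$ in cosines gives \eqref{ode} again, now with $x_n=\sqrt{2/\pi}\,((-1)^n-1)/n^2$ for $n\ge1$. The modes with even $n\ge2$ do not feel the control, so the state $(\cos2x,0)$ cannot be brought to rest. Thus \cite[Theorem 2]{AE} needs a stronger hypothesis than zero mean.

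Suppose instead that $\rho\le2$ and that the data contain only cosines with odd $n$. Let $M$ be their norm in the cosine analogue of $X^4\times X^2$, and set $R_n=0$ for even $n$. Then \eqref{R} still holds, and it is the only property of the data used in Proposition \ref{control}. The constant mode of $v$ is a multiple of $f$, so it vanishes with its derivative at $T$. Such data therefore have null controls in every time $T>0$, with $\|f''\|_{L^2}\le Ce^{C/T}M$.

\subsection{Biorthogonal Functions}\label{bio}

It remains to construct the function $g$ used in Proposition \ref{control}.

\begin{prop}\label{kill}
Let $c>0$, and let $d_1,d_2,\ldots\in\bC$ satisfy $|\re d_j|\ge cj^2$. Let $I$ be a compact interval of length $\ep>0$. Then there is $g\in C^3(\bR)$, supported in $I$, such that $\widehat g(0)=1$, $\widehat g$ vanishes at the points $d_j$ counted with multiplicity, and
$$\|g^{(k)}\|_\infty\le Ke^{K/\ep},\qquad 0\le k\le3 .$$
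The constant $K$ depends only on $c$.
\end{prop}

\noindent{\bf Proof.}
By rescaling a fixed bump function, choose a smooth $g_0$, supported in the left half of $I$, with $\int g_0=1$ and $\|g_0^{(k)}\|_\infty=O(\ep^{-k-1})$. Then $\|g_0^{(k)}\|_\infty\le K_0e^{1/\ep}$ for $k\le4$, with an absolute constant $K_0$. Take the delays
\begin{equation}\label{tau}
\tau_j=\frac{\ep^2}{4(1+j\ep)^{3/2}},\qquad\text{for which}\qquad
\sum_{j\ge1}\tau_j\le\frac\ep4\int_0^\infty\frac{dx}{(1+x)^{3/2}}=\frac\ep2 ,
\end{equation}
and define
$$g_j(t)=\frac{g_{j-1}(t)-\theta_j\,g_{j-1}(t-\tau_j)}{1-\theta_j},\qquad\theta_j=e^{-\tau_jd_j}.$$
Here $|\theta_j|\ne1$. Every $g_j$ is supported in $I$, and
$$\widehat{g_j}(z)=\frac{1-e^{\tau_j(z-d_j)}}{1-e^{-\tau_jd_j}}\ \widehat{g_{j-1}}(z).$$
So $\widehat{g_j}(0)=1$, and $\widehat{g_j}$ vanishes at $d_1,\dots,d_j$, counted with multiplicity.

Step $j$ multiplies the supremum norm of each derivative by at most
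$$\frac{1+|\theta_j|}{\big|1-|\theta_j|\big|}=\coth\frac{\tau_j|\re d_j|}2\le e^{\psi(j\ep)},
\qquad\text{where}\quad\psi(x)=\log\coth\frac{cx^2}{8(1+x)^{3/2}} .$$
The function $\psi$ is positive and decreasing on $(0,\infty)$. It is integrable, being $O(\log(1/x))$ at $0$ and $O(e^{-c\sqrt x/8})$ at infinity. Hence $\sum_{j\ge1}\psi(j\ep)\le\ep^{-1}\int_0^\infty\psi$, and
$$\|g_j^{(k)}\|_\infty\le K_0\exp\Big(\frac1\ep+\frac1\ep\int_0^\infty\psi(x)\,dx\Big),\qquad j\ge0,\quad k\le4 .$$
By the Arzel\`a--Ascoli theorem, a subsequence of $(g_j)$ converges in $C^3$ to a function $g$ supported in $I$. The bounds pass to the limit. So do the conditions on $\widehat{g_j}$, since they are integrals over $I$ against functions $t^me^{zt}$. $\Box$

\section{Conclusions}

All the positive statements of Theorem \ref{main} come from one construction. To act on a frequency $\la$, delays remove every other frequency except one neighbour $\la^*$, and a single differentiation deals with that neighbour. Only this last step distinguishes the three ranges of $\rho$. The neighbour stays away from $\la$ if $\rho<2$, and it is the second copy of a double root if $\rho=2$. If $\rho>2$, its distance from $\la$ measures how well $r$ is approximated by rationals, and the negative statements follow by comparing two moments.

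\begin{thebibliography}{99}

\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences, J. Funct. Anal. 267 (2014), 2077--2151.

\bibitem{AE} S. Avdonin and J. Edward, Boundary null-controllability for the beam equation with classical structural damping, arXiv:2605.14371 (May 2026).

\bibitem{AEI} S. Avdonin, J. Edward and S. Ivanov, Null-controllability for the beam equation with structural damping. Part 1. Distributed control, J. Differential Equations 421 (2025), 73--103.

\bibitem{BBM} A. Benabdallah, F. Boyer and M. Morancey, A block moment method to handle spectral condensation phenomenon in parabolic control problems, Ann. H. Lebesgue 3 (2020), 717--793.

\bibitem{B} F. Boyer, Controllability of linear parabolic equations and systems, lecture notes, 2022, hal-02470625.

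\bibitem{CR} G. Chen and D. L. Russell, A mathematical model for linear elastic systems with structural damping, Quart. Appl. Math. 39 (1982), 433--454.

\bibitem{ES} J. Edward and Y. Simpore, Boundary null controllability of weakly coupled structurally damped beams, arXiv:2609.07806 (2026).

\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Rational Mech. Anal. 43 (1971), 272--292.

\bibitem{H} S. W. Hansen, Bounds on functions biorthogonal to sets of complex exponentials; control of damped elastic systems, J. Math. Anal. Appl. 158 (1991), 487--508.

\bibitem{Ha} A. Haraux, S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, J. Math. Pures Appl. 68 (1989), 457--465.

\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

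\bibitem{K} A. Ya. Khinchin, Continued Fractions, University of Chicago Press, 1964.

\bibitem{LK} W. A. J. Luxemburg and J. Korevaar, Entire functions and M\"untz--Sz\'asz type approximation, Trans. Amer. Math. Soc. 157 (1971), 23--37.

\bibitem{M} F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272 (2026).

\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, Null controllability of the heat equation using flatness, Automatica 50 (2014), 3067--3076.

\bibitem{SAI} T. I. Seidman, S. A. Avdonin and S. A. Ivanov, The ``window problem'' for series of complex exponentials, J. Fourier Anal. Appl. 6 (2000), 233--254.

\bibitem{SS} N. C. Singer and W. P. Seering, Preshaping command inputs to reduce system vibration, J. Dyn. Syst. Meas. Control 112 (1990), 76--82.

\bibitem{Sm} O. J. M. Smith, Posicast control of damped oscillatory systems, Proc. IRE 45 (1957), 1249--1255.

\end{thebibliography}

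\end{document}
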